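\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mumin}{\mu_{\min}}

\title{The Worst-Case $L^2$ Convergence of Value Iteration\\ Through Absolute Probability Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Value Iteration with a learning rate is known to converge faster than its discount factor predicts, in a weighted $L^2$ norm, when the optimal policy is unique and ergodic. In the existing analysis both the weights and the size of the gain depend on the run of the algorithm. We determine the worst-case gain at every iteration, up to constants, from the spectral gap and the smallest stationary probability of one irreducible optimal policy. Before it becomes geometric, the gain passes through two polynomial phases, of orders $T^{-1/4}$ and $T^{-1}$. The first of them is independent of the number of states. We need no uniqueness, aperiodicity or action gap, and we give matching lower bounds for every discount factor.
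\end{abstract}

\section{Introduction} \label{sec:intro}

Value Iteration has been a basic method for solving Markov Decision Processes (MDPs) since the work of \citet{bellman} and \citet{howard}. With discount factor $\gamma$ and learning rate $\alpha$, it contracts the infinity norm of the error by $\gamma_\alpha=1-\alpha+\alpha\gamma$ per step. A constant error vector does not affect the choice of actions, and the distance to such vectors often falls faster. \citet{morton} described the asymptotic rate through the subdominant eigenvalue of a unique optimal policy. Finite-time bounds in the span seminorm were given by \citet{connected,geometric,revisiting}, with constants that degenerate together with the smallest action gap. \citet{lee} gives a rate in terms of a joint spectral radius over all policies, which equals $\gamma$ as soon as one policy has two recurrent classes. A separate line of work bounds the Bellman residual of averaged iterations \citep{baillon,cominetti,leeryu}, and \citet{zurek} combine such bounds with a sharpness constant in the span seminorm.

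The closest work is that of \citet{aps}, who introduced absolute probability sequences $\{p_t\}$ to this problem. For a unique, irreducible and aperiodic optimal policy, they show that the squared $p_t$-weighted distance to constant vectors shrinks at step $t$ by a factor $\gamma_\alpha^2(1-R_t)$ with $R_t>0$. Both $p_t$ and $R_t$ are defined from the whole run, so this does not say in advance how much is gained after $T$ iterations.

In this paper we answer that question. Let $\mu$ be the stationary distribution of an irreducible optimal policy, $\lambda$ its spectral gap, and $\tau=\alpha\gamma T/\gamma_\alpha$. For $\alpha$ bounded away from $1$, we show that the worst-case squared $\mu$-weighted distance, relative to the squared span of the initial error, is
\begin{equation*}
\gamma_\alpha^{2T}\cdot\Theta\!\left(\min\left\{1,\ \frac{1}{\lambda\sqrt{\tau}},\ \frac{1}{\mumin\lambda^2\tau^2}\right\}\right)\cdot e^{-\Theta(\lambda\mumin\tau)}.
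\end{equation*}
The exponential factor makes the rate of \citet{aps} explicit, but it matters only once $\tau$ reaches $1/(\lambda\mumin)$, which is at least of the order of the number of states. Our main contribution is the polynomial factor. It shows that any fixed gain is already obtained when $\tau$ is of order $\min\{\lambda^{-2},\lambda^{-1}\mumin^{-1/2}\}$. We also show that this factor is absent in the span seminorm and for the weights $p_t$ of \citet{aps}, so it cannot be deduced from worst-case bounds on those quantities.

\section{Mathematical setting} \label{sec:setting}

We work with a discounted MDP \citep{puterman} with $n\ge2$ states, finitely many actions, rewards $r(s,a)$, transition probabilities $P(\cdot|s,a)$ and discount factor $\gamma\in(0,1)$. A deterministic policy $\pi$ has transition matrix $P^\pi$. It is optimal if its value equals the optimal value $V^*$ at every state. From any $V_0\in\mathbb{R}^n$, Value Iteration computes
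\begin{equation} \label{eq:vi}
V_{t+1}[s]=(1-\alpha)V_t[s]+\alpha\max_a\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_t[s']\Big).
\end{equation}
We fix $\bar\alpha<1$ and take $\alpha\in(0,\bar\alpha]$. The letters $c$ and $C$ denote positive constants that depend only on $\bar\alpha$. We set
\begin{equation*}
\gamma_\alpha=1-\alpha+\alpha\gamma,\qquad \beta=\alpha\gamma/\gamma_\alpha\in[\alpha\gamma,\alpha],\qquad \kappa=\beta(1-\beta).
\end{equation*}

Inequalities, squares, absolute values, positive parts $x^+$, and maxima and minima of several vectors are taken entrywise. The span of $x$ is $\spn(x)=\max_i x[i]-\min_i x[i]$. For a probability vector $p$ we write $\langle x,y\rangle_p=\sum_ip[i]x[i]y[i]$, $\|x\|_p^2=\langle x,x\rangle_p$ and
\begin{equation*}
\Var_p(x)=\|x-(p^\top x)\one\|_p^2=\frac12\sum_{i,j}p[i]p[j](x[i]-x[j])^2 .
\end{equation*}

\begin{assumption} \label{as:main}
Some optimal policy $\pi^*$ has an irreducible transition matrix $P^*$.
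\end{assumption}

Let $\mu$ be the stationary distribution of $P^*$ and $\mumin$ its smallest entry. The spectral gap is the Poincar\'e constant
\begin{equation*}
\lambda=\min_{x:\,\spn(x)>0}\frac{\langle x,(I-P^*)x\rangle_\mu}{\Var_\mu(x)}.
\end{equation*}
The numerator equals $\frac12\sum_{i,j}\mu[i]P^*[i,j](x[i]-x[j])^2$, so $0<\lambda\le2$. We do not assume that $P^*$ is reversible.

\section{Our Approach} \label{sec:approach}

As in \citet{aps}, we study the error $e_t=V_t-V^*$ and its distance to consensus, that is, to the multiples of $\one$. We measure this distance by $\|\Delta_t\|_\mu$, where
\begin{equation*}
\Delta_t=e_t-(\mu^\top e_t)\one .
\end{equation*}
If $\spn(e_0)=0$, all errors are at consensus. Otherwise we remove the discount and the scale by setting
\begin{equation*}
u_t=\frac{\gamma_\alpha^{-t}e_t-(\min_ie_0[i])\one}{\spn(e_0)},\qquad\text{so that}\qquad \|\Delta_t\|_\mu^2=\gamma_\alpha^{2t}\spn(e_0)^2\Var_\mu(u_t).
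\end{equation*}
Let $g^\pi[s]=V^*[s]-r(s,\pi(s))-\gamma(P^\pi V^*)[s]$. By the Bellman equation, $g^\pi\ge0$ and $g^{\pi^*}=0$. Update \eqref{eq:vi} becomes
\begin{equation} \label{eq:u}
u_{t+1}=\max_\pi\,(M^\pi u_t-\theta_tg^\pi),\qquad M^\pi=(1-\beta)I+\beta P^\pi,\qquad \theta_t=\frac{\alpha}{\gamma_\alpha^{t+1}\spn(e_0)}.
\end{equation}
Let $\pi_t$ attain the maximum at every state, and write $M_t=M^{\pi_t}$ and $M^*=M^{\pi^*}$. We use \eqref{eq:u} through three inequalities.

\textbf{Lower bound:}
\begin{equation} \label{eq:lower}
u_{t+1}\ge M^*u_t .
\end{equation}

\textbf{Upper bound:}
\begin{equation} \label{eq:upper}
u_{t+1}\le M_tu_t .
\end{equation}

\textbf{Increment bound:}
\begin{equation} \label{eq:incr}
u_{t+1}-u_{t+1-h}\le M_t(u_t-u_{t-h}),\qquad 0\le h\le t .
\end{equation}
The first two are immediate. The third holds because $\theta_{t-h}\le\theta_t$, which gives $u_{t+1-h}\ge M_tu_{t-h}-\theta_tg^{\pi_t}$. By \eqref{eq:lower} and \eqref{eq:upper}, $0\le u_t\le\one$ and $\spn(u_t)$ is nonincreasing.

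\begin{definition}[\citealp{kolmogorov}]
Probability vectors $p_{t_0},\dots,p_{t_1}$ form an \textit{absolute probability sequence} of $\{M_t\}$ if $p_{t+1}^\top M_t=p_t^\top$ for $t_0\le t<t_1$. The last vector can be chosen freely and determines the others.
\end{definition}

\citet{aps} merge \eqref{eq:lower} and \eqref{eq:upper} into one linear recursion and use its absolute probability sequence. We keep the inequalities apart and use two sequences. The constant sequence $\mu$, which belongs to $M^*$, shows that at most times few states are far from a common level. This says nothing about a given time $T$, because $\Var_\mu(u_t)$ can grow. A sequence $\{p_t\}$ belonging to the greedy matrices $M_t$ then shows that a fast rise at time $T$ requires many states to have been far from that level throughout a long earlier period.

\section{Main result} \label{sec:main}

\begin{theorem} \label{thm:main}
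Let Assumption \ref{as:main} hold. For $T\ge1$ put $\tau=\beta T$ and
\begin{equation*}
\Phi=\min\left\{1,\ \frac{1}{\lambda\sqrt\tau},\ \frac{1}{\mumin\lambda^2\tau^2}\right\}.
\end{equation*}
Then, for every $V_0$,
\begin{equation} \label{eq:main}
\|\Delta_T\|_\mu^2\le C\,\Phi\,e^{-c\lambda\mumin\tau}\,\gamma_\alpha^{2T}\spn(e_0)^2 .
\end{equation}
The part of the bound that does not involve $\mumin$ holds with an explicit constant:
\begin{equation} \label{eq:free}
\|\Delta_T\|_\mu^2\le\frac{\gamma_\alpha^{2T}\spn(e_0)^2}{\lambda\sqrt{\kappa(T+1)}} .
\end{equation}
\end{theorem}

Theorem \ref{thm:lower} below shows that only the constants $c$ and $C$ in \eqref{eq:main} can be improved. When $\mumin\ll\lambda^2$ there are four phases, separated at $\tau=\lambda^{-2}$, $\tau=(\lambda\mumin)^{-2/3}$ and $\tau=(\lambda\mumin)^{-1}$. Solving $C\Phi\le\varepsilon^2$ for $T$ gives the following iteration count.

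\begin{corollary} \label{cor:main}
Under Assumption \ref{as:main}, for every $\varepsilon\in(0,1)$ we have $\|\Delta_T\|_\mu\le\varepsilon\gamma_\alpha^T\spn(e_0)$ whenever
\begin{equation*}
T\ge\frac{C}{\beta}\min\left\{\frac{1}{\lambda^2\varepsilon^4},\ \frac{1}{\lambda\varepsilon\sqrt{\mumin}}\right\}.
\end{equation*}
\end{corollary}

We also obtain a one-step contraction of the same form as the main theorem of \citet{aps}, with fixed weights and an explicit rate. It concerns $W_t=(\max_ie_t[i])\one-e_t$, which satisfies $\|\Delta_t\|_\mu\le\|W_t\|_\mu\le\spn(e_t)$. The rate involves a concentrability coefficient in the spirit of \citet{munos},
\begin{equation*}
\chi=\max_{s,a}\sum_j\frac{P(j|s,a)^2}{\mu[j]}\le\frac1{\mumin},
\end{equation*}
which stays bounded as $n$ grows if the transitions have bounded densities with respect to $\mu$.

\begin{theorem} \label{thm:step}
Under Assumption \ref{as:main}, for all $t\ge0$,
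\begin{equation} \label{eq:step}
\|W_{t+1}\|_\mu^2\le\gamma_\alpha^2(1-R)\|W_t\|_\mu^2,\qquad R=\min\{\beta,\ 2\kappa\lambda/\chi\}.
\end{equation}
Moreover, for every probability vector $p$, including the weights of \citet{aps},
\begin{equation} \label{eq:anyp}
\Var_p(e_t)\le e^{-\kappa\lambda\mumin t/4}\,\gamma_\alpha^{2t}\spn(e_0)^2 .
\end{equation}
\end{theorem}

\section{Proofs} \label{sec:proofs}

Throughout this section $\Var=\Var_\mu$, $\bar x=\mu^\top x$ and $\rho=\kappa\lambda\mumin\le1/4$. Any bound proved below can be applied to the run started from $V_s$. This shifts time by $s$ and multiplies bounds on variances and squared spans by $\spn(u_s)^2$. We call this \emph{restarting}.

The first three lemmas use the weights $\mu$. We begin with a standard estimate for lazy chains \citep[see][]{fill}.

\begin{lemma} \label{lem:lazy}
For all $x\in\mathbb{R}^n$, $\|M^*x\|_\mu^2\le\|x\|_\mu^2-2\kappa\lambda\Var(x)$.
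\end{lemma}
\begin{proof}
By Jensen's inequality and stationarity, $\|P^*x\|_\mu\le\|x\|_\mu$. Hence
\begin{equation*}
\|M^*x\|_\mu^2\le\big((1-\beta)^2+\beta^2\big)\|x\|_\mu^2+2\kappa\langle x,P^*x\rangle_\mu=\|x\|_\mu^2-2\kappa\langle x,(I-P^*)x\rangle_\mu. \qedhere
\end{equation*}
\end{proof}

\begin{lemma} \label{lem:span}
For all $t\ge0$, $\spn(u_t)\le2\cdot2^{-\rho t/5}$.
\end{lemma}
\begin{proof}
By \eqref{eq:lower}, $0\le\one-u_{t+1}\le M^*(\one-u_t)$. Summing Lemma \ref{lem:lazy} over $t$ gives $2\kappa\lambda\sum_t\Var(u_t)\le1$. Since $\Var(x)\ge\mumin\spn(x)^2/2$ and the span is nonincreasing, $\rho K\spn(u_K)^2\le1$ for every $K$. By restarting, the span is at least halved in any $\lceil4/\rho\rceil\le5/\rho$ consecutive steps.
\end{proof}

We now define the common level mentioned in Section \ref{sec:approach}. For $\eta>0$ and $x\in\mathbb{R}^n$, let $m_\eta(x)$ be the number $m$ with
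\begin{equation*}
\big\|((m+\eta)\one-x)^+\big\|_\mu=\eta .
\end{equation*}
The left side is continuous in $m$, goes from $0$ to $\infty$, and is strictly increasing where it is positive. So $m_\eta(x)$ is well defined. It is nondecreasing in $x$, satisfies $m_\eta(x+b\one)=m_\eta(x)+b$, and lies between $\min_ix[i]$ and $\bar x$. The last bound holds because the norm above is at least $m+\eta-\bar x$.

\begin{lemma} \label{lem:level}
Let $\eta>0$, $m_t=m_\eta(u_t)$ and $\xi_t=\min\{u_t-m_t\one,\ \eta\one\}$. Then $m_t$ is a nondecreasing sequence in $[0,1]$ and
\begin{equation*}
\|\xi_t\|_\mu^2\le\frac{2\eta}{\kappa\lambda}\,(m_{t+1}-m_t).
\end{equation*}
\end{lemma}
\begin{proof}
Let $z=((m_t+\eta)\one-u_t)^+$ and $z'=((m_t+\eta)\one-u_{t+1})^+$. By \eqref{eq:lower}, $0\le z'\le M^*z$. As $\|z\|_\mu=\eta$, Lemma \ref{lem:lazy} gives
\begin{equation*}
\|z'\|_\mu\le\sqrt{\eta^2-2\kappa\lambda\Var(z)}\le\eta-\kappa\lambda\Var(z)/\eta .
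\end{equation*}
Thus $m_{t+1}\ge m_t$. The triangle inequality then gives $\eta\le\|z'\|_\mu+m_{t+1}-m_t$, so $\kappa\lambda\Var(z)\le\eta(m_{t+1}-m_t)$. Finally, $\xi_t=\eta\one-z$ and $0\le\bar z\le\eta$, so
\begin{equation*}
\|\xi_t\|_\mu^2=2\eta(\eta-\bar z)\le2(\eta^2-\bar z^2)=2\Var(z). \qedhere
\end{equation*}
\end{proof}

We turn to the greedy matrices. The next lemma is a one-sided form, for the time-dependent recursion \eqref{eq:u}, of the $T^{-1/2}$ residual bound of \citet{baillon} and \citet{cominetti}. We prove it with the quadratic comparison function used by \citet{touri} and \citet{aps}.

\begin{lemma} \label{lem:onestep}
For all $T\ge0$, $u_{T+1}-u_T\le\beta(\kappa(T+1))^{-1/2}\,\one$.
\end{lemma}
\begin{proof}
Let $b_t=(u_{t+1}-u_t)/\beta$ and let $i$ be a state with $b_T[i]>0$. Take the absolute probability sequence $p_0,\dots,p_{T+1}$ that ends with the point mass at $i$. By \eqref{eq:incr}, $b_t\le M_tb_{t-1}$ for $t\ge1$, so $p_{t+1}^\top b_t$ is nonincreasing in $t$. Therefore $\|b_t\|_{p_{t+1}}\ge p_{t+1}^\top b_t\ge b_T[i]$ for $0\le t\le T$.

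By \eqref{eq:lower} and \eqref{eq:upper}, $0\le P^*u_t\le u_t+b_t\le P^{\pi_t}u_t$. Jensen's inequality now gives
\begin{equation*}
u_{t+1}^2=(1-\beta)u_t^2+\beta(u_t+b_t)^2-\kappa b_t^2\le M_t(u_t^2)-\kappa b_t^2 .
\end{equation*}
Multiplying by $p_{t+1}^\top$ and summing over $0\le t\le T$, we get $\kappa(T+1)b_T[i]^2\le\|u_0\|_{p_0}^2\le1$.
\end{proof}

For the second polynomial phase we need to control first powers of increments. Such sums are studied for averaging systems by \citet{chazelle}. We bound them using the expected maximum of two independent draws from $p_t$, which is the mean plus half of Gini's mean difference.

\begin{lemma} \label{lem:pair}
Let $p_{t_0},\dots,p_{t_1}$ be an absolute probability sequence of $\{M_t\}$, and let $v_{t_0},\dots,v_{t_1}$ be nonnegative vectors with $v_{t+1}\le M_tv_t$. Then
\begin{equation*}
(1-\beta)\sum_{t=t_0+1}^{t_1}\sum_ip_t[i]^2\,\big|v_t[i]-v_{t-1}[i]\big|\le\max_iv_{t_0}[i].
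\end{equation*}
\end{lemma}
\begin{proof}
Let $G_t=\sum_{i,j}p_t[i]p_t[j]\max\{v_t[i],v_t[j]\}$. Then $G_t-G_{t+1}=\sum_{i,j}p_{t+1}[i]p_{t+1}[j]H[i,j]$, where
\begin{equation*}
H[i,j]=\sum_{k,l}M_t[i,k]M_t[j,l]\max\{v_t[k],v_t[l]\}-\max\{v_{t+1}[i],v_{t+1}[j]\}.
\end{equation*}
The double sum is at least $(M_tv_t)[i]$ and at least $(M_tv_t)[j]$, so $H[i,j]\ge0$. On the diagonal,
\begin{align*}
H[i,i]&=(M_tv_t-v_{t+1})[i]+\frac12\sum_{k,l}M_t[i,k]M_t[i,l]\,\big|v_t[k]-v_t[l]\big|\\
&\ge(M_tv_t-v_{t+1})[i]+M_t[i,i]\,\big|(M_tv_t-v_t)[i]\big|\ \ge\ (1-\beta)\big|v_{t+1}[i]-v_t[i]\big| .
\end{align*}
Here we kept the terms with $k=i$ or $l=i$ and used $M_t[i,i]\ge1-\beta$. It remains to sum over $t$ and to note that $G_{t_0}\le\max_iv_{t_0}[i]$ and $G_{t_1}\ge0$.
\end{proof}

For a slope $L>0$, we measure by how much $u_t$ has risen in excess of $L$ per step:
\begin{equation*}
D_t^L=\max_{0\le h\le t}\,(u_t-u_{t-h}-Lh\one),\qquad \omega(L,t)=\max_iD_t^L[i]\in[0,1].
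\end{equation*}
Separating the lag $h=0$ from the others gives the recursion of \citet{lindley},
\begin{equation} \label{eq:lindley}
D_t^L=(D_{t-1}^L+u_t-u_{t-1}-L\one)^+ .
\end{equation}
The following lemma, where the two absolute probability sequences meet, is the key step.

\begin{lemma} \label{lem:key}
Let $L>0$ and let $t_0,N\ge1/L$ be integers. Then
\begin{equation*}
\omega(2L,t_0+N)\le\frac{8}{N\sqrt{(1-\beta)\rho L}}\;\omega(L,t_0).
\end{equation*}
\end{lemma}
\begin{proof}
Put $t_1=t_0+N$ and $\eta=\omega(L,t_0)$. Lags $h>1/L$ give negative terms. So for $t\ge t_0$, both $D_t^L$ and $D_t^{2L}$ are maxima over the fixed set of lags $0\le h\le1/L$, and \eqref{eq:incr} shows that both satisfy $D_{t+1}\le M_tD_t$. In particular,
\begin{equation*}
0\le D_t^{2L}\le D_t^L\le\eta\one\qquad\text{for }t\ge t_0 .
\end{equation*}
We may assume $\omega(2L,t_1)>0$, and hence $\eta>0$. Let $\omega(2L,t_1)$ be attained at the state $i$ and the lag $h$, so that $1\le h\le1/L$. Let $p_{t_0},\dots,p_{t_1}$ be the absolute probability sequence that ends with the point mass at $i$. Below, sums over $t$ range over $t_0<t\le t_1$ unless stated otherwise.

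First we show that $p_t$ is spread out on the set $S_t=\{j:D_t^{2L}[j]>0\}$. For $j\in S_t$ the positive part in \eqref{eq:lindley} is inactive for both slopes, so
\begin{equation*}
(D_t^L-D_{t-1}^L)[j]-(D_t^{2L}-D_{t-1}^{2L})[j]=L .
\end{equation*}
Applying Lemma \ref{lem:pair} to $D^L$ and to $D^{2L}$ and adding the results, we obtain
\begin{equation} \label{eq:spread}
\sum_t\sum_{j\in S_t}p_t[j]^2\le\frac{2\eta}{(1-\beta)L}.
\end{equation}

Next let $z_t=(u_t-u_{t-h}-2Lh\one)^+$. Since $z_t\le D_t^{2L}$, this vector vanishes outside $S_t$ and is at most $\eta\one$. By \eqref{eq:incr}, $z_{t+1}\le M_tz_t$, and therefore
\begin{equation} \label{eq:carry}
\omega(2L,t_1)=p_{t_1}^\top z_{t_1}\le p_t^\top z_t=\sum_{j\in S_t}p_t[j]z_t[j].
\end{equation}

Take $m_t$ and $\xi_t$ from Lemma \ref{lem:level} with this $\eta$. Call $t\in(t_0,t_1]$ good if $m_t-m_{t-h}\le2Lh$. The differences $m_t-m_{t-h}$ are nonnegative and sum to at most $h$, so at most $1/(2L)\le N/2$ times are not good. At a good time,
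\begin{equation*}
z_t\le\min\big\{\eta\one,\ (u_t-m_t\one)^++(m_{t-h}\one-u_{t-h})^+\big\}\le|\xi_t|+|\xi_{t-h}| .
\end{equation*}
Lemma \ref{lem:level} thus gives
\begin{equation} \label{eq:few}
\sum_{t\text{ good}}\sum_jz_t[j]^2\le\frac{4}{\mumin}\sum_{t\ge0}\|\xi_t\|_\mu^2\le\frac{8\eta}{\rho}.
\end{equation}
We sum \eqref{eq:carry} over the good times and apply the Cauchy--Schwarz inequality with \eqref{eq:spread} and \eqref{eq:few}. This gives $\frac N2\,\omega(2L,t_1)\le4\eta/\sqrt{(1-\beta)\rho L}$, as claimed.
\end{proof}

\begin{lemma} \label{lem:second}
For every integer $1\le N\le1/\rho$, $\ \Var(u_{5N})\le C/(\mumin\kappa^2\lambda^2N^2)$.
\end{lemma}
\begin{proof}
Let $T=5N$, $L_0=64/((1-\beta)\rho N^2)$ and $\nu=L_0/(\kappa\lambda)$. We must show that $\Var(u_T)\le C\nu$, so we may assume $\nu\le1$. Note that $1/N\le L_0\le\nu$.

For $L\ge L_0$, apply Lemma \ref{lem:key} four times, with slopes $L,2L,4L,8L$ and with $t_0=N,2N,3N,4N$. Each application contributes a factor of at most $\sqrt{L_0/L}$, so $\omega(16L,T)\le(L_0/L)^2$. Given $y\in[\sqrt\nu,1]$, choose $L=L_0/\sqrt y$ and $h=\lfloor y^{3/2}/L_0\rfloor$. Since $L_0\le\nu\le y^{3/2}\le1$, we have $1\le h\le N$, and
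\begin{equation} \label{eq:modulus}
\kappa\lambda h\ge\frac{y^{3/2}}{2\nu},\qquad u_T-u_t\le(16Lh+y)\one\le17y\one\quad\text{for }T-h\le t\le T .
\end{equation}

Consider first the states above the mean. Apply Lemma \ref{lem:level} with $\eta=17y$. By \eqref{eq:modulus} and the properties of $m_\eta$, we have $m_T-m_{T-h}\le\eta$. So some $t\in[T-h,T-1]$ has $m_{t+1}-m_t\le\eta/h$, and for this $t$
\begin{equation*}
\mu\{j:u_t[j]\ge m_t+\eta\}\le\frac{\|\xi_t\|_\mu^2}{\eta^2}\le\frac{2}{\kappa\lambda h}\le4\nu y^{-3/2}.
\end{equation*}
Because $m_t\le m_T\le\bar u_T$, inequality \eqref{eq:modulus} shows that this set contains every $j$ with $u_T[j]\ge\bar u_T+34y$. For $y<\sqrt\nu$ we bound the probability of such states by $1$. Hence
\begin{equation*}
\|(u_T-\bar u_T\one)^+\|_\mu^2=34^2\int_0^12y\,\mu\{j:u_T[j]\ge\bar u_T+34y\}\,dy\le34^2(\nu+16\nu).
\end{equation*}

For the states below the mean, take $y=\sqrt\nu$. By \eqref{eq:lower} and \eqref{eq:modulus},
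\begin{equation*}
\bar u_T\one-u_T\le17\sqrt\nu\,\one+(M^*)^h(\bar u_{T-h}\one-u_{T-h}).
\end{equation*}
The matrix $M^*$ preserves $\mu$-means. So by Lemma \ref{lem:lazy} the last term has norm at most $(1-2\kappa\lambda)^{h/2}\le e^{-\kappa\lambda h}\le(\kappa\lambda h)^{-2}\le4\sqrt\nu$. Thus $\|(\bar u_T\one-u_T)^+\|_\mu^2\le21^2\nu$. The two parts add up to $\Var(u_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=\one-u_T$, so that $0\le w\le\one$. By \eqref{eq:lower}, $\beta(I-P^*)w=M^*u_T-u_T\le u_{T+1}-u_T$. Lemma \ref{lem:onestep} gives
\begin{equation*}
\lambda\Var(u_T)\le\langle w,(I-P^*)w\rangle_\mu\le(\kappa(T+1))^{-1/2},
\end{equation*}
which is \eqref{eq:free}.

For $T<10$, the bound \eqref{eq:main} follows from $\Var(u_T)\le1$ by taking $C$ large. Let $T\ge10$ and $\sigma=\spn(u_{\lceil T/2\rceil})$. Clearly $\Var(u_T)\le\sigma^2$. Restarting at $\lceil T/2\rceil$ and using \eqref{eq:free} gives $\Var(u_T)\le\sigma^2/(\lambda\sqrt{\kappa T/2})$. Now let $N=\lfloor\min\{T/10,1/\rho\}\rfloor\ge1$, so that $1/N\le20(1+\rho T)/T$. Restarting at $T-5N\ge T/2$ and using Lemma \ref{lem:second} gives
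\begin{equation*}
\Var(u_T)\le\frac{C\sigma^2(1+\rho T)^2}{\mumin\kappa^2\lambda^2T^2}.
\end{equation*}
Since $\kappa T\ge(1-\bar\alpha)\tau$, these three bounds together give $\Var(u_T)\le C\Phi\,(1+\rho T)^2\sigma^2$. By Lemma \ref{lem:span}, $\sigma^2\le4\cdot2^{-\rho T/5}$. Half of this exponential decay absorbs $(1+\rho T)^2$, and $\rho T\ge(1-\bar\alpha)\lambda\mumin\tau$. This proves \eqref{eq:main}.
\end{proof}

In the next proof the vector $W_t$ vanishes at a state that changes with time. The argument is related to the $L^2$ estimates of \citet{oliveira} for hitting a moving target.

\begin{proof}[Proof of Theorem \ref{thm:step}]
Let $w=(\max_iu_t[i])\one-u_t$, and define $w'$ from $u_{t+1}$ in the same way. Let $q$ minimize $q^\top w$ among the vectors $P(\cdot|s,a)$, and put $\zeta=q^\top w$. Then $0\le\zeta\le\mu^\top P^*w=\bar w$, so $Z=2\zeta\bar w-\zeta^2$ is nonnegative. By \eqref{eq:upper}, $\max_iu_{t+1}[i]\le\max_iu_t[i]-\beta\zeta$. With \eqref{eq:lower}, this gives $0\le w'\le M^*w-\beta\zeta\one$. By Lemma \ref{lem:lazy},
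\begin{equation*}
\|w'\|_\mu^2\le\|M^*w\|_\mu^2-2\beta\zeta\bar w+\beta^2\zeta^2\le\|w\|_\mu^2-2\kappa\lambda\Var(w)-\beta Z .
\end{equation*}
By the Cauchy--Schwarz inequality, $(\bar w-\zeta)^2=((\mu-q)^\top(w-\bar w\one))^2\le(\chi-1)\Var(w)$. Hence
\begin{equation*}
\|w\|_\mu^2=\Var(w)+(\bar w-\zeta)^2+Z\le\chi\Var(w)+Z .
\end{equation*}
The two displays give $\|w'\|_\mu^2\le(1-R)\|w\|_\mu^2$, which is \eqref{eq:step}. Inequality \eqref{eq:anyp} follows from Lemma \ref{lem:span}, since $\Var_p(x)\le\spn(x)^2/4$ and $\frac25\ln2>\frac14$.
\end{proof}

\section{Characterization of the convergence rate} \label{sec:lower}

We now show that every phase of Theorem \ref{thm:main} occurs, even under the stronger assumption of \citet{aps}.

\begin{theorem} \label{thm:lower}
For all $n\ge2$, $\lambda\in(0,1]$, $\alpha,\gamma\in(0,1)$ and $T\ge1$, there are an MDP with $n$ states and two actions, and a vector $V_0$ with $\spn(e_0)=1$, with the following properties. The optimal policy is unique. Its transition matrix is positive and symmetric, so $\mumin=1/n$, and has spectral gap $\lambda$. With $\tau$ and $\Phi$ as in Theorem \ref{thm:main} and an absolute constant $c>0$,
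\begin{equation*}
\|\Delta_T\|_\mu^2\ge c\,\Phi\,e^{-4\lambda\mumin\tau}\,\gamma_\alpha^{2T}.
\end{equation*}
\end{theorem}

The idea is to send a short pulse of error along a line of states, so that it reaches a large set of states only near time $T$.

\begin{proof}
The first action has reward $0$ and transition matrix $P^*=(1-\lambda)I+\frac\lambda n\one\one^\top$. The second has reward $-\delta<0$ and a transition matrix $Q$ chosen below. Then $V^*=0$, only the first action is optimal, and the spectral gap is $\lambda$. We take a nonconstant $V_0\in\{0,1\}^n$, so that $u_t=\gamma_\alpha^{-t}V_t$. As $u_T$ is continuous in $\delta$, it is enough to bound $\Var(u_T)$ from below for the limiting recursion
\begin{equation} \label{eq:limit}
u_{t+1}=(1-\beta)u_t+\beta\max\{P^*u_t,Qu_t\},
\end{equation}
and then to halve $c$ and take $\delta$ small. Set
\begin{equation*}
c_0=\frac{1}{16e^5},\qquad k=\left\lfloor\min\left\{\lambda\tau,\ \sqrt\tau,\ \frac{c_0n}{\lambda\tau}\right\}\right\rfloor .
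\end{equation*}

\textbf{Case $k=0$.} Let $Q=I$ and let $V_0$ be the indicator of a set of $an$ states, with $a\le1/2$. Then $u_t$ equals $1$ on this set and $1-(1-\beta\lambda a)^t$ elsewhere, so
\begin{equation*}
\Var(u_T)=a(1-a)(1-\beta\lambda a)^{2T}\ge\tfrac a2\,e^{-4\lambda a\tau}.
\end{equation*}
If $\lambda\tau<1$, the choice $a=\lfloor n/2\rfloor/n$ gives $\Var(u_T)\ge e^{-2}/6$. Otherwise $\tau\ge1$, so $k=0$ forces $\lambda\tau>c_0n$. Then $\Phi\le1/(c_0^2n)$, and the choice $a=1/n$ gives the claim.

\textbf{Case $k\ge1$.} Let $q=k^2/\tau$ and $J=k^2+2k$. By the choice of $k$, we have $q\le1$, $q/k\le\lambda$ and $k^2\le c_0n$. Put one state at each of the positions $0,\dots,J-1$, and a set $A$ of $\lfloor c_0nk/(\lambda\tau)\rfloor$ states at position $J$. Since $k^2\le|A|\le c_0n$ and $J\le3c_0n$, the remaining states form a set $B$ with $|B|\ge n/2$. Under $Q$, a state at position $j$ stays put with probability $1-q$. With probability $q$ it moves to position $j-1$, or into $B$ if $j=0$. The states of $B$ are absorbing under $Q$. Let $V_0$ be the indicator of the states at positions at most $4k$.

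By \eqref{eq:limit}, $u_T\ge((1-\beta)I+\beta Q)^TV_0$. Let $X$ be binomial with parameters $T$ and $\beta q$. Its mean is $k^2$ and its variance is at most $k^2$. Chebyshev's inequality gives
\begin{equation} \label{eq:A}
u_T[s]\ge\Pr(0\le J-X\le4k)=\Pr(|X-k^2|\le2k)\ge3/4\qquad\text{for }s\in A .
\end{equation}

To bound $u_T$ on $B$, let $\sigma_\pm=1-q+qe^{\mp1/k}$, and note that $\sigma_\pm\ge1-q/k\ge1-\lambda$. Let the vector $\psi_t^\pm$ equal $0$ on $B$ and $e^{4\pm j/k}(1-\beta+\beta\sigma_\pm)^t$ at position $j$. Put $\psi_t=\min\{\psi_t^+,\psi_t^-\}$. We claim that
\begin{equation} \label{eq:super}
u_t\le\psi_t+\ell_t\one,\qquad\text{where }\ell_t=\beta\lambda\sum_{t'<t}\mu^\top\psi_{t'} .
\end{equation}
This holds for $t=0$. For either sign, both $Q\psi_t$ and $(1-\lambda)\psi_t$ are at most $\sigma_\pm\psi_t^\pm$. So \eqref{eq:super} at time $t$ implies
\begin{equation*}
\max\{P^*u_t,Qu_t\}\le\sigma_\pm\psi_t^\pm+(\ell_t+\lambda\mu^\top\psi_t)\one .
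\end{equation*}
By \eqref{eq:limit}, $u_{t+1}\le\psi_{t+1}^\pm+\ell_{t+1}\one$ for both signs, which proves the claim.

For $t\le T$ we have $\beta qt\le k^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $(1-\beta+\beta\sigma_\pm)^t\le e^{1\mp\beta qt/k}$. Hence $\psi_t$ is at most $e^5e^{-|j-\beta qt|/k}$ at position $j$. Its sum over the positions $j<J$ is at most $e^5(2k+1)\le3e^5k$. On $A$ it is at most $e^5e^{-k(T-t)/T}$, and the sum of this over $t<T$ is at most $e^5T/k$. Therefore
\begin{equation*}
\ell_T\le\frac{e^5\lambda\tau}{n}\left(3k+\frac{|A|}{k}\right)\le4e^5c_0=\frac14 .
\end{equation*}
So $u_T\le1/4$ on $B$. Together with \eqref{eq:A}, this gives
\begin{equation*}
\Var(u_T)\ge\frac{|A||B|}{4n^2}\ge\frac{c_0k}{16\lambda\tau}\ge\frac{c_0^2}{32}\,\Phi. \qedhere
\end{equation*}
\end{proof}

The construction also shows that the other features of our results are needed.

\begin{itemize}
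\item Corollary \ref{cor:main} is sharp for $\sqrt{\mumin}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Indeed, suppose $\tau$ is at most $c_1\le1$ times the minimum appearing there. Then $\lambda\mumin\tau\le1$ and $\Phi\ge\min\{1,\varepsilon^2/\sqrt{c_1}\}$, so Theorem \ref{thm:lower} gives $\|\Delta_T\|_\mu>\varepsilon\gamma_\alpha^T$ when $c_1$ and $\varepsilon_0$ are small.
\item The rate $R$ in \eqref{eq:step} cannot exceed $2\beta\lambda/\chi$. In the case $Q=I$, $a=1/n$, we have $\chi=n$, and as $\delta\to0$ the ratio $\|W_{t+1}\|_\mu/\|W_t\|_\mu$ tends to $\gamma_\alpha(1-\beta\lambda/\chi)$.
\item The polynomial factor requires $\alpha<1$. Take $\alpha=\lambda=q=1$, $J=|A|=T$ and $n=4T$, and let $V_0$ be the indicator of position $0$. By induction in \eqref{eq:limit}, for $t\le T$ the vector $u_t$ equals $1$ at position $t$ and is at most $t/n$ elsewhere. Thus $\Var(u_T)>1/16$, however large $T$ is.
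\end{itemize}

Finally, we explain the choice of the weights $\mu$. Under the assumption of \citet{aps}, their weights $p_t$ equal $\mu$ once the greedy policy has settled on $\pi^*$. Before that time they can behave very differently. In the following example neither their quantity nor the span improves on the discount while $T\ll1/\mumin$.

\begin{proposition} \label{prop:weights}
Fix $\alpha,\gamma\in(0,1)$. For each $N\ge2$ there are a two-state MDP, whose unique optimal policy has a positive transition matrix with $\lambda=1$ and $\mumin=1/N$, and a vector $V_0$ with $\spn(e_0)=1$, such that the following holds. Let $\{p_t\}_{t\ge0}$ be an absolute probability sequence of any stochastic matrices $\tilde M_t$ with $e_{t+1}=\gamma_\alpha\tilde M_te_t$. If $N\to\infty$ and $T=o(N)$, then
\begin{equation*}
\gamma_\alpha^{-T}\spn(e_T)\to1,\qquad\gamma_\alpha^{-2T}\Var_{p_T}(e_T)\to e^{-\beta}(1-e^{-\beta}).
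\end{equation*}
\end{proposition}
\begin{proof}
Let $\mu=(1/N,1-1/N)$ and $V_0=(1,0)$. The first action has reward $0$ and draws the next state from $\mu$. The second has reward $-\gamma\gamma_\alpha^N$ and stays put. Then $V^*=0$, $u_t=\gamma_\alpha^{-t}e_t$, and
\begin{equation*}
u_{t+1}[i]=(1-\beta)u_t[i]+\beta\max\{\mu^\top u_t,\ u_t[i]-\gamma_\alpha^{N-t}\}.
\end{equation*}
The order $u_t[1]\ge u_t[2]$ is preserved, so $u_{t+1}[2]=u_t[2]+\frac\beta N(u_t[1]-u_t[2])$. Also $1-u_t[1]\le\gamma_\alpha^{N-t}/(1-\gamma_\alpha)$. Hence $u_T\to(1,0)$ and $u_N[2]=1-(1-\beta/N)^N+O(1/N)$.

From time $N$ on, the first action attains the maximum at both states. So $u_t$ converges as $t\to\infty$ to $b\one$, where $b=\mu^\top u_N=1-e^{-\beta}+o(1)$. The product $p_t^\top u_t$ does not depend on $t$, so it equals $b$. With two states, this gives $\Var_{p_T}(u_T)=(u_T[1]-b)(b-u_T[2])$, and the claim follows.
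\end{proof}

\section{Conclusion}

We determined the worst-case weighted $L^2$ distance to consensus of Value Iteration with a learning rate, at every iteration and up to constants, from the spectral gap and the smallest stationary probability of one optimal policy. The proof uses one absolute probability sequence for the optimal policy and another for the greedy policies. It reveals two polynomial phases that precede geometric convergence and are absent in the span seminorm.

The constants in \eqref{eq:main} deteriorate as the learning rate approaches $1$, and Section \ref{sec:lower} shows that they must. The exact form of this transition remains open, as does the extension to asynchronous and sampled updates.

\end{document}
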